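\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{The Price of Convex Consensus\\[1mm] in Online Distributed Regression}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In the distributed regression model of Biau and Zenine, processors alternate recursive kernel updates with convex combinations of each other's estimates. We ask how the accuracy of the best processor constrains that of the worst one. Let $t^{-\kappa}$, $\kappa=2\beta/(2\beta+d)$, be the minimax rate for $\beta$-H\"older functions and arbitrary designs on $[0,1]^d$. We prove that one processor can have risk $O(t^{-b})$ while all have risk $O(t^{-w})$, $w\leq b$, if and only if $b\leq\kappa$ and $w/\kappa+b\leq1$. The lower bound holds for all network sizes, topologies, delays, learning rates and kernels, and two processors attain it. Thus a processor can be optimal only if another one is polynomially worse. The cause is convexity: when $d>2\beta$, two processors that may use negative weights can both have the minimax rate at all times.
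\end{abstract}

\section{Introduction}
A network that learns from streaming data is commonly expected to have three qualities:
\begin{enumerate}[$(i)$]
\item Its processors merge their results by weighted averaging, which is simple and stable;
\item They agree, so that a user may question any of them, at any moment, and get an equally good answer;
\item That answer is as accurate as the data permit.
\end{enumerate}
For nonparametric regression, \citet{BiZe14} proposed an architecture built on $(i)$. Each of $M$ processors runs the recursive kernel estimate of \citet{Re73} on its own stream, and from time to time replaces its estimate by a convex combination of possibly outdated estimates of the others, as in \citet{TsBeAt86}. They proved that every processor is consistent. In this paper we ask whether the three qualities are compatible in their model. More precisely: \emph{if one processor is very accurate, how accurate can the others be?}
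\medskip

The setting is the usual one for distribution-free rates. The input $\bX$ has an arbitrary distribution $\mu$ on $[0,1]^d$, the response $Y$ is bounded, and $r(\bx)=\E[Y|\bX=\bx]$ is H\"older of order $\beta\leq1$. With $t$ observations, the minimax squared $L^2(\mu)$ error has order $t^{-\kappa}$, where
$$\kappa=\frac{2\beta}{2\beta+d}$$
(\citealp{St82}; \citealp[Chapters 3--5]{GyKoKr02}). Denote by $R^i_t$ the maximal risk of processor $i$ at time $t$. Theorem \ref{th1} states that every network based on convex combinations satisfies
$$R^i_t\;\sum_{j=1}^M\sum_{u=1}^t\big(R^j_u\big)^{1/\kappa}\geq c,$$
where $c>0$ depends on $d$ and $\beta$ only. A processor can therefore be accurate now only if enough error has been tolerated, somewhere in the network, before. Theorem \ref{th2} shows that this inequality, together with the minimax bound, gives the exact trade-off between the best and the worst processor. Theorem \ref{th3} shows that the trade-off disappears, for $d>2\beta$, once negative weights are allowed. In these dimensions, any two of the three qualities can be had, but not all three.
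\medskip

Earlier results on collaborative estimation point the other way. All agents of a suitable averaging network are asymptotically as good as a central one when they estimate a mean \citep{BiBlCa16}. They also all reach the optimal rate when they run gradient descent for least squares on stored samples and stop at a tuned time \citep{RiRe19}. The work closest to ours concerns a single processor. \citet{MoPeSl09} found that R\'ev\'esz's estimate has the optimal pointwise rate only if its learning rate is matched to the unknown design density, and removed this condition by the averaging device of \citet{Ru88} and \citet{PoJu92}. For least squares, \citet{GeKaKiNe19} proved that stochastic gradient descent visits poor iterates infinitely often, whatever its step sizes. See \citet{KoSh26} for a lower bound of this kind in nonsmooth optimization, and \citet{Me26} for horizon-free rates of averaged iterates. These lower bounds deal with one recursion and a scalar sequence of steps. A network can store, average and restart arbitrarily many recursions, each with its own kernels, and a different argument is needed. To our knowledge, neither the trade-off between processors nor its removal by negative weights has been described before.
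\medskip

Section 2 sets out the model and Section 3 states the results. Section 4 describes the two networks that attain the upper bounds. All proofs are in Section 5.

\section{A model with arbitrary gains and weights}
Fix $d\geq1$ and $\beta\in(0,1]$. We write $\|\cdot\|$ for the supremum norm, $B(\bx,h)$ for its closed balls, and $\lambda$ for the Lebesgue measure on $[0,1]^d$. Let $\mathcal P$ be the set of distributions of $(\bX,Y)$ on $[0,1]^d\times[-1,1]$ whose regression function has a version $r:[0,1]^d\to[-1,1]$ with
$$|r(\bx)-r(\bz)|\leq\|\bx-\bz\|^\beta .$$
The distribution $\mu$ of $\bX$ is called the design. The observations $(\bX^i_t,Y^i_t)$, $1\leq i\leq M$, $t\geq1$, are independent with common distribution $P\in\mathcal P$.
\medskip

Processor $i$ computes at the instants of a set $T^i$ and combines at the others. It starts from $r^i_1(\bx)=Y^i_1$ and, for $t\geq1$,
\begin{equation}\label{model}
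r^i_{t+1}(\bx)=
\begin{cases}
r^i_t(\bx)+G^i_{t+1}(\bx,\bX^i_{t+1})\big(Y^i_{t+1}-r^i_t(\bx)\big)&\text{if }t\in T^i,\\[1mm]
\sum_{j=1}^Ma^{ij}_t\,r^j_{\tau^{ij}_t}(\bx)&\text{otherwise.}
\end{cases}
\end{equation}
The gains $G^i_t$ are Borel functions with values in $[0,1]$. The weights $a^{ij}_t$ are real numbers with $\sum_ja^{ij}_t=1$, and $1\leq\tau^{ij}_t\leq t$. A \emph{network} is a deterministic choice of all these objects. A processor that merely keeps its value is regarded as combining.
\medskip

\citet{BiZe14} take nonnegative weights and $G^i_t=\varepsilon^i_tK_t\leq1$, with a learning rate $\varepsilon^i_t$ of order $1/t$ and a common kernel $K_t$. Here the gains need not be symmetric, translation invariant or monotone in time, and the delays need not be bounded. The performance of processor $i$ is measured by
$$R^i_t(P)=\E\int\big|r^i_t(\bx)-r(\bx)\big|^2\mu(\dd\bx)\qquad\text{and}\qquad R^i_t=\sup_{P\in\mathcal P}R^i_t(P).$$

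\section{Assumptions and main results}
The main lower bound needs a single assumption. A network that satisfies it is called \emph{convex}.
\begin{ass}[Nonnegative weights]\label{A1}
One has $a^{ij}_t\geq0$ for all $i$, $j$ and $t$.
\end{ass}

More can be said when messages circulate well. For $t\in T^i$, put $a^{ij}_t=\mathbf 1_{[i=j]}$ and $\tau^{ij}_t=t$.
\begin{ass}[Mixing]\label{A2}
There is a constant $B_0$ such that every solution of $z^i_{t+1}=\sum_ja^{ij}_tz^j_{\tau^{ij}_t}+\sigma^i_t$, with all $z^i_1$ and $\sigma^i_t$ in $[0,1]$, satisfies $|z^i_t-z^j_t|\leq B_0$ for all $i$, $j$ and $t$.
\end{ass}

Assumption \ref{A2} follows from Assumptions 1--4 of \citet{BiZe14}: nonzero weights bounded below, bounded delays, connectivity, and bounded intercommunication intervals. Indeed, under these, the coefficient of $\sigma^j_\tau$ in $z^i_t$ (of $z^j_1$, for $\tau=0$) is within $A\rho^{t-\tau}$ of a number that does not depend on $i$, for some $A>0$ and $\rho\in(0,1)$ (\citealp{TsBeAt86}; see Lemma 5.1 in \citealp{BiZe14}). One may then take $B_0=2MA/(1-\rho)$.

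\begin{theo}\label{th1}
There is $c>0$, depending only on $d$ and $\beta$, such that every convex network satisfies, for all $i$ and $t$,
\begin{equation}\label{main}
R^i_t\;\sum_{j=1}^M\sum_{u=1}^t\big(R^j_u\big)^{1/\kappa}\geq c.
\end{equation}
If Assumption \ref{A2} also holds, the sum may be restricted to $j=i$, with a constant $c$ that depends in addition on $M$ and $B_0$.
\end{theo}

The next result describes all attainable pairs of rates. Its statement $(b)$ shows that the obstruction does not come from letting the least favorable distribution change with $t$.
\begin{theo}\label{th2}
Let $M\geq2$ and $0\leq w\leq b$. The following are equivalent.
\begin{enumerate}[$(a)$]
\item Some convex network of $M$ processors satisfies $R^1_t=O(t^{-b})$ and $\max_jR^j_t=O(t^{-w})$.
\item Some convex network of $M$ processors satisfies $R^1_t(P)=O(t^{-b})$ and $\max_jR^j_t(P)=O(t^{-w})$ for each fixed $P\in\mathcal P$ whose design has a density.
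\item One has $b\leq\kappa$ and $w/\kappa+b\leq1$.
\end{enumerate}
\end{theo}

Finally, Assumption \ref{A1} cannot be dropped.
\begin{theo}\label{th3}
There is a network of two processors, with naive kernels, no delays, and weights in $[-1,2]$, such that for all $t\geq2$,
$$\max\big(R^1_t,R^2_t\big)\leq C\times
\begin{cases}
t^{-\kappa}&\text{if }d>2\beta,\\
t^{-\kappa}\ln t&\text{if }d=2\beta,\\
t^{-1/2}&\text{if }d<2\beta,
\end{cases}$$
where $C$ depends only on $d$ and $\beta$.
\end{theo}

The frontier in Theorem \ref{th2} is a segment. At one end, all processors have the same exponent $\kappa/(1+\kappa)$. By the second part of Theorem \ref{th1}, no processor of a convex mixing network has a better one, however the gains are tuned. At the other end, processor 1 has the minimax exponent $\kappa$, and some other processor has exponent at most $\kappa(1-\kappa)$. For Lipschitz functions in dimension $4$, a convex network can thus offer $t^{-1/4}$ everywhere, or $t^{-1/3}$ at one processor at the cost of $t^{-2/9}$ at another. With negative weights, $t^{-1/3}$ is available everywhere.
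\medskip

Since $\kappa/(1+\kappa)<1/2$, the network of Theorem \ref{th3} beats the common rate of every convex network, in every dimension. It is minimax, up to a logarithm when $d=2\beta$, except when $d=1$ and $\beta>1/2$. In that case we do not know the best common rate with signed weights.

\begin{rem}
If $\varepsilon^i_t=O(1/t)$ and the integrals $\int K_t(\bx,\bz)\dd\bz$ are bounded, as for the naive and Gaussian choices in \citet{BiZe14}, then Proposition \ref{sparse} below gives $R^i_t\geq c/\ln t$ for $t\geq2$ in every convex network. Polynomial rates over $\mathcal P$ therefore require larger learning rates.
\end{rem}

\section{Implementation with two processors}
Both networks below use the same elementary computation. A \emph{$(\gamma,\rho)$-step} is the first line of (\ref{model}) with
$$G(\bx,\bz)=\gamma\,\mathbf 1_{[\|\bx-\bz\|\leq\rho]}.$$
Only processor 2 computes, and each operation takes one time instant. The networks use $d$ and $\beta$, but neither $\mu$ nor a time horizon. No attempt is made to optimize constants.

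\subsection{A convex architecture}\label{arch1}
Fix $(w,b)$ as in Theorem \ref{th2}$(c)$. Time is divided into epochs $k=0,1,\dots$ In epoch $k$, let
$$n=2^k,\qquad\gamma=n^{-w},\qquad H=n^{-w/(2\beta)},\qquad h=n^{-b/(2\beta)}.$$
Processor 2 first performs $n$ consecutive $(\gamma,H)$-steps. It then performs $n$ further $(\gamma,h)$-steps, and sends its estimate to processor 1 after each of these. Processor 1 holds the arithmetic mean of its initial value and of all the estimates received so far, which it updates by a convex combination.
\medskip

The wide steps reach the regions where data are scarce. The narrow steps remove the bias where data are abundant, and processor 1 removes the variance. This last ingredient is Ruppert--Polyak averaging, used with a constant step as in \citet{BaMo13}.

\subsection{An architecture with reflections}\label{arch2}
To remain accurate, processor 2 must now use wide kernels without displaying their bias. It does so by storing only a small multiple of a coarse correction to the estimate of processor 1, and enlarging this multiple as the kernel narrows.
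\medskip

Processor 2 first copies processor 1. Epochs $J=1,2,\dots$ follow. In epoch $J$, let $h=2^{-J}$ and $\gamma=h^{2\beta}/(2C_0)$, where $C_0\geq2$ is the numerical constant of Lemma \ref{round}. The epoch has phases $j=0,\dots,J$, with parameters
$$\rho_j=2^{-j},\qquad\epsilon_j=(h/\rho_j)^\beta,\qquad n_j=\big\lceil h^{-4\beta}\rho_j^{2\beta-d}/\delta_j\big\rceil .$$
Here $\delta_j=(J-j+1)^{-2}$ if $d>2\beta$, $\delta_j=(J+1)^{-1}$ if $d=2\beta$, and $\delta_j=(j+1)^{-2}$ if $d<2\beta$. In all cases, $\sum_j\delta_j\leq2$. Phase $j$ consists of $n_j$ \emph{rounds}. In each of them, processor 2
\begin{enumerate}
\item performs a $(\gamma(1+\epsilon_j),\rho_j)$-step;
\item reflects its estimate through that of processor 1: $r^2\leftarrow2r^1-r^2$;
\item performs a $(\gamma(1-\epsilon_j),\rho_j)$-step;
\item reflects again.
\end{enumerate}
Between two phases, it sets $r^2\leftarrow r^1+2^\beta(r^2-r^1)$. Processor 1 keeps its value throughout the epoch, and copies processor 2 at the end.
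\medskip

The two steps of a round pull $r^2-r^1$ in opposite directions, and only a fraction $\epsilon_j$ of the pull survives. The frozen reference point recalls the variance reduction method of \citet{JoZh13}, and the reflection recalls antithetic sampling \citep{HaMo56}, although the aim here is to hide a bias. Negative weights are also known to speed up distributed averaging \citep{XiBo04}.

\section{Proofs}
Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$ and $\beta$, and need not be the same at each occurrence.

\subsection{Some preliminary results}
In this subsection the network is convex. Number the pairs $(i,t)$ by $s=M(t-1)+i$ and call them \emph{nodes}. Write $\theta_s$, $(\bX_s,Y_s)$, $G_s$ and $R_s$ for $r^i_t$, $(\bX^i_t,Y^i_t)$, $G^i_t$ and $R^i_t$. There are three kinds of node. An initial node has $\theta_s=Y_s$. A computing node has
$$\theta_s(\bx)=\big(1-G_s(\bx,\bX_s)\big)\theta_{s-M}(\bx)+G_s(\bx,\bX_s)Y_s.$$
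A combining node has $\theta_s=\sum_{u<s}A_{su}\theta_u$, for a deterministic probability vector $(A_{su})_u$. By induction,
$$\theta_s(\bx)=\sum_{u\leq s}W_{su}(\bx)Y_u,$$
where the $W_{su}(\bx)$ are nonnegative, sum to one, and depend only on $\bx$ and $\bX_1,\dots,\bX_s$.
\medskip

Let $\mathcal H$ be the Banach space of $\beta$-H\"older functions on $[0,1]^d$, normed by the larger of the supremum and the H\"older constant. For a design $\mu$, let $R_s[\mu]\leq R_s$ be the supremum of the risk of $\theta_s$ over two kinds of distribution with this design: pure noise, where $Y$ is a random sign independent of $\bX$, and pure signal, where $Y=r(\bX)$ with $r$ in the unit ball of $\mathcal H$.
\medskip

The first lemma says that an accurate estimate cannot put much weight on a small, prescribed set of observations. Its proof uses the classical bumps with random signs \citep[see][Chapter 3]{GyKoKr02}.
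\begin{lem}\label{sets}
Let $\mu$ and $m$ be probability measures on $[0,1]^d$ with $\mu\geq\epsilon m$, $\epsilon>0$. Let $I(\bx)\subset\{1,\dots,s\}$ be deterministic and measurable in $\bx$. Then, for all $h>0$,
$$\bigg(\int\sum_{u\in I(\bx)}\E W_{su}(\bx)\,m(\dd\bx)\bigg)^2\leq\frac{CR_s[\mu]}{\epsilon}\bigg(h^{-2\beta}+\int\sharp I(\bx)\,\mu\big(B(\bx,h)\big)\,m(\dd\bx)\bigg).$$
\end{lem}
\begin{proof}[Proof of Lemma \ref{sets}]
Pure noise gives $\int\E\sum_uW_{su}^2\,\dd\mu\leq R_s[\mu]$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{near}
\bigg(\int\E\sum_{u\in I(\bx)}W_{su}(\bx)\mathbf 1_{[\|\bX_u-\bx\|\leq h]}\,m(\dd\bx)\bigg)^2\leq\frac{R_s[\mu]}{\epsilon}\int\sharp I(\bx)\,\mu\big(B(\bx,h)\big)\,m(\dd\bx).
\end{equation}
Let $F(\bx)=\sum_uW_{su}(\bx)\mathbf 1_{[\|\bX_u-\bx\|>h]}$. We claim that
\begin{equation}\label{far}
\int\E F^2\,\dd\mu\leq Ch^{-2\beta}R_s[\mu].
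\end{equation}
If $h\geq1$, then $F=0$. Otherwise, partition $\mathbb R^d$ into cubes $Q$ of side $h$, using a grid with a uniform random shift. Put
$$\varphi_Q(\bz)=\tfrac12\min\big(\mathrm{dist}(\bz,Q^c),h/4\big)^\beta,\qquad r=\sum_Q\xi_Q\varphi_Q,$$
where the $\xi_Q$ are independent random signs, and let $Y=r(\bX)$. Each such $r$ is in the unit ball of $\mathcal H$. If $Q$ is the cube containing $\bx$, the coefficient of $\xi_Q$ in $r(\bx)-\theta_s(\bx)$ is
$$\sum_uW_{su}(\bx)\big(\varphi_Q(\bx)-\varphi_Q(\bX_u)\big).$$
With probability $2^{-d}$ over the shift, $\varphi_Q$ is maximal at $\bx$. All terms of the sum are then nonnegative and, since $Q\subset B(\bx,h)$, the sum is at least $\frac12(h/4)^\beta F(\bx)$. Averaging the risk over the signs and the shift proves (\ref{far}). Consequently $(\int\E F\,\dd m)^2\leq Ch^{-2\beta}R_s[\mu]/\epsilon$, which together with (\ref{near}) gives the lemma.
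\end{proof}

We now introduce the \emph{accumulated gain} $S_s(\bx)$. Put $g_s(\bx)=\int G_s(\bx,\bz)\lambda(\dd\bz)\in[0,1]$, and define
$$S_s=1,\qquad S_s=S_{s-M}+g_s,\qquad S_s=\sum_{u<s}A_{su}S_u,$$
at initial, computing and combining nodes respectively. These functions are deterministic, do not depend on $P$, and are at least $1$. Let
$$\Psi_s=1+\sum_{u\leq s}e^{S_u},\qquad q_s=\frac{e^{S_s}}{\Psi_s},\qquad\bar S_s=\int S_s\,\dd\lambda,\qquad\bar q_s=\int q_s\,\dd\lambda,$$
and let $m_s$ be the probability measure with density $q_s/\bar q_s$. The quantity $q_s(\bx)$ is large when few earlier nodes have accumulated as much gain at $\bx$ as node $s$.

\begin{lem}\label{potential}
For every node $s$ and every $\bx$:
\begin{enumerate}
\item $\Psi_s\leq4\Psi_{s-1}$ and $S_s\leq4\sum_{u\leq s}q_u$.
\item If the design satisfies $\mu\geq\lambda/2$, then $\sum_{u\leq s}S_u\,\E W_{su}\geq S_s-2$.
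\end{enumerate}
\end{lem}
\begin{proof}[Proof of Lemma \ref{potential}]
With $S_0=0$ and $\Psi_0=1$, we have $S_s\leq1+\max_{0\leq u<s}S_u$. Thus $e^{S_s}\leq e\Psi_{s-1}$ and $\Psi_s\leq4\Psi_{s-1}$. It follows that
$$\ln\Psi_s-\ln\Psi_{s-1}\leq e^{S_s}/\Psi_{s-1}\leq4q_s.$$
Summing and using $S_s\leq\ln\Psi_s$ gives the first statement.

For the second, let $L_s=S_s-\sum_uS_u\E W_{su}$. We prove $L_s\leq2$ by induction. At an initial node, $L_s=0$. At a combining node, $L_s=\sum_uA_{su}L_u\leq2$. At a computing node, let $p=\E G_s(\bx,\bX_s)$, so that $g_s/2\leq p\leq1$. Since $\bX_s$ is independent of the weights of node $s-M$, we have $\E W_{ss}=p$ and $\E W_{su}=(1-p)\E W_{s-M,u}$ for $u\leq s-M$, the other weights being zero. Therefore
$$L_s=(1-p)(L_{s-M}+g_s)\leq(1-g_s/2)(2+g_s)\leq2.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
The proof has two steps. A node that is ahead of the others in accumulated gain is inaccurate for a design bounded from below (Proposition \ref{dense}). A node with little accumulated gain is inaccurate for a design with a sparse region (Proposition \ref{sparse}).

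\begin{pro}\label{dense}
In a convex network, if $\mu\geq\lambda/2$ and $\mu\geq\epsilon m_s$, then $R_s[\mu]\geq c\,\epsilon\,\bar q_s^{\,\kappa}$.
\end{pro}
\begin{proof}[Proof of Proposition \ref{dense}]
For $y>0$, let
$$I_y(\bx)=\big\{1\leq u\leq s:S_u(\bx)-S_s(\bx)+3>y\big\}.$$
By the second part of Lemma \ref{potential}, for every $\bx$,
\begin{equation}\label{layers}
\int_0^\infty\sum_{u\in I_y(\bx)}\E W_{su}(\bx)\,\dd y=\sum_u\big(S_u(\bx)-S_s(\bx)+3\big)_+\E W_{su}(\bx)\geq1.
\end{equation}
The definition of $\Psi_s$ gives $\sharp I_y(\bx)\leq e^{3-y}/q_s(\bx)$. Hence, by Fubini's theorem,
$$\int\sharp I_y(\bx)\,\mu\big(B(\bx,h)\big)\,m_s(\dd\bx)\leq\frac{e^{3-y}}{\bar q_s}\int\mu\big(B(\bx,h)\big)\lambda(\dd\bx)\leq\frac{e^{3-y}(2h)^d}{\bar q_s}.$$
Lemma \ref{sets} with $h=(\bar q_se^y)^{1/(2\beta+d)}$ now yields
$$\int\sum_{u\in I_y(\bx)}\E W_{su}(\bx)\,m_s(\dd\bx)\leq C\sqrt{R_s[\mu]/\epsilon}\;(\bar q_se^y)^{-\kappa/2}.$$
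Integrating over $y>0$ and using (\ref{layers}), we obtain $1\leq C\sqrt{R_s[\mu]/\epsilon}\;\bar q_s^{\,-\kappa/2}$.
\end{proof}

For $0<\epsilon\leq1/4$, let $\Lambda_\epsilon=\{\bz\in[0,1]^d:\epsilon<z_1<2\epsilon\}$.
\begin{pro}\label{sparse}
In a convex network, if the restriction of $\mu$ to $\Lambda_\epsilon$ has the constant density $f=\epsilon/(4\bar S_s)$, then $R_s[\mu]\geq\epsilon^4/(256\,\bar S_s)$. In particular, $R_s\geq c/\bar S_s$.
\end{pro}
\begin{proof}[Proof of Proposition \ref{sparse}]
Let $r(\bz)$ be the distance from $z_1$ to the complement of $(\epsilon,2\epsilon)$, and let $Y=r(\bX)$. Then $0\leq r\leq\epsilon/2$, $r$ vanishes outside $\Lambda_\epsilon$, and $\int r\,\dd\lambda=\epsilon^2/4$. All estimates are nonnegative. At a computing node $u$,
$$\E\theta_u(\bx)\leq\E\theta_{u-M}(\bx)+\int G_u(\bx,\bz)r(\bz)\mu(\dd\bz)\leq\E\theta_{u-M}(\bx)+\tfrac12f\epsilon\,g_u(\bx),$$
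and at an initial node $\E\theta_u\leq f\epsilon/2$. By induction, $\E\theta_s\leq f\epsilon S_s/2$. Thus
$$\int_{\Lambda_\epsilon}(r-\E\theta_s)\,\dd\lambda\geq\frac{\epsilon^2}4-\frac{f\epsilon\bar S_s}2=\frac{\epsilon^2}8 .$$
Since $\lambda(\Lambda_\epsilon)=\epsilon$, the Cauchy--Schwarz inequality shows that the risk is at least $f\epsilon^3/64$. For the last claim, take $\epsilon=1/4$. A suitable design exists because $f\leq1$.
\end{proof}

To finish, apply Proposition \ref{dense} to each node $u$ with the design $(\lambda+m_u)/2$. This gives $\bar q_u\leq CR_u^{1/\kappa}$. By Proposition \ref{sparse} and Lemma \ref{potential},
$$\frac c{R_s}\leq\bar S_s\leq4\sum_{u\leq s}\bar q_u\leq C\sum_{u\leq s}R_u^{1/\kappa},$$
which implies (\ref{main}).
\medskip

Suppose now that Assumption \ref{A2} holds. For fixed $\bx$, the accumulated gains solve the linear system of that assumption. So two nodes $u$ and $u'$ with the same time index satisfy $S_u\leq S_{u'}+B_0$. They also satisfy $\Psi_{u'}\leq4^M\Psi_u$, and hence $q_u\leq4^Me^{B_0}q_{u'}$. In the display above, every $\bar q_u$ may therefore be replaced, up to this factor, by that of processor $i$ at the same time. \qed

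\subsection{Proof of Theorem \ref{th2}}
It is clear that $(a)$ implies $(b)$.

\paragraph{$(b)$ implies $(c)$.}
We return to the indices $(j,t)$. Fix a design $\mu$ with a density. For pure signal, $r\mapsto r^j_t-r$ is a bounded linear map from $\mathcal H$ to $L^2(\mathbb P\otimes\mu)$. By $(b)$ and the uniform boundedness principle, and since pure noise is a single distribution,
\begin{equation}\label{ubp}
\sup_tt^bR^1_t[\mu]<\infty\qquad\text{and}\qquad\sup_{j,t}t^wR^j_t[\mu]<\infty .
\end{equation}
Lemma \ref{sets}, with $\mu=m=\lambda$ and $I(\bx)=\{1,\dots,s\}$, gives $1\leq CR^1_t[\lambda](h^{-2\beta}+Mth^d)$ for all $h>0$. Hence $R^1_t[\lambda]\geq c(Mt)^{-\kappa}$, and $b\leq\kappa$.

Next, suppose that $t^w(\bar q^{\,j}_t)^\kappa$ is unbounded for some $j$. For each $k\geq1$, pick a time $t_k$ at which it exceeds $4^k$, and let
$$\mu=\tfrac12\lambda+\sum_{k\geq1}2^{-k-1}m^j_{t_k}.$$
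Proposition \ref{dense} gives $t_k^wR^j_{t_k}[\mu]\geq c2^k$, contradicting (\ref{ubp}). So $\bar q^{\,j}_t=O(t^{-w/\kappa})$ for all $j$.

Similarly, suppose that $t^b/\bar S^1_t$ is unbounded. For each $k\geq2$, pick a time $t_k$ at which it exceeds $32^k$. The slabs $\Lambda_{2^{-k}}$ are disjoint. Let $\mu$ have density $2^{-k}/(4\bar S^1_{t_k})$ on $\Lambda_{2^{-k}}$, and spread its remaining mass uniformly over $\{z_1>1/2\}$. Proposition \ref{sparse} gives $t_k^bR^1_{t_k}[\mu]\geq2^k/256$, again contradicting (\ref{ubp}). By Lemma \ref{potential}, we conclude that
$$t^b=O\big(\bar S^1_t\big)=O\Big(\sum_{u=1}^tu^{-w/\kappa}\Big).$$
If $b>0$, this forces $w/\kappa+b\leq1$. If $b=0$, then $w=0$ and the inequality is trivial.

\paragraph{$(c)$ implies $(a)$.}
We use the network of Section \ref{arch1}; any further processors copy processor 1. Fix $P\in\mathcal P$ and $\bx$ in the support of $\mu$, and let $v=\E(r^2(\bx)-r(\bx))^2\leq4$ be the current mean squared error of processor 2. In a $(\gamma,\rho)$-step, the observation falls in $B(\bx,\rho)$ with probability $p=\mu(B(\bx,\rho))$, and the error then becomes
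$$(1-\gamma)\big(r^2(\bx)-r(\bx)\big)+\gamma\big(r(\bX)-r(\bx)\big)+\gamma\big(Y-r(\bX)\big).$$
Given $\bX$ and the past, the last term is centered, with variance at most $\gamma^2$. By convexity of the square, the new mean squared error $v'$ satisfies
$$v'\leq(1-\gamma p)v+\gamma p(\rho^{2\beta}+\gamma).$$
All steps of the network have $\rho^{2\beta}\leq\gamma$, and $\gamma$ does not increase from one epoch to the next. Therefore, from the end of the wide steps of epoch $k$ onward, with the parameters of that epoch,
\begin{equation}\label{explorer}
v\leq2\gamma+\zeta(\bx),\qquad\text{where }\zeta(\bx)=4\exp\big(-n\gamma\,\mu(B(\bx,H))\big).
\end{equation}
By technical Lemma \ref{tech} and the inequality $w/\kappa+b\leq1$,
$$\int\zeta\,\dd\mu\leq\frac C{n\gamma H^d}=Cn^{-1+w/\kappa}\leq Cn^{-b}.$$
So the risk of processor 2 throughout epoch $k+1$ is at most $Cn^{-w}$. As epoch $k$ lasts at most $3n$ instants, $R^2_t=O(t^{-w})$.

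Now let $\vartheta_1,\dots,\vartheta_n$ be the estimates sent during epoch $k$. Put $p=\mu(B(\bx,h))$, $\bar r=\E[Y|\bX\in B(\bx,h)]$, and $Z_\ell=\vartheta_\ell(\bx)-\bar r$. We have $|\bar r-r(\bx)|\leq h^\beta$, so (\ref{explorer}) gives $\E Z_\ell^2\leq6\gamma+2\zeta(\bx)$. The conditional mean of $Z_{\ell+1}$ given the past is $(1-\gamma p)Z_\ell$, whence $\E Z_\ell Z_{\ell'}=(1-\gamma p)^{\ell'-\ell}\E Z_\ell^2$ for $\ell\leq\ell'$. Thus, for every $L\leq n$,
$$\E\Big(\sum_{\ell\leq L}Z_\ell\Big)^2\leq2n\big(6\gamma+2\zeta(\bx)\big)\min\Big(n,\frac1{\gamma p}\Big)\leq\frac{12n}p+4n^2\zeta(\bx).$$
Write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P\otimes\mu)$. By Lemma \ref{tech} and the inequality $b\leq\kappa$,
$$\Big\|\sum_{\ell\leq L}(\vartheta_\ell-r)\Big\|_2^2\leq C\big(nh^{-d}+n^{2-b}+n^2h^{2\beta}\big)\leq Cn^{2-b}.$$
At any time $t$ in epoch $k$, processor 1 holds a mean of at least $2^k$ terms. The triangle inequality gives
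$$\|r^1_t-r\|_2\leq2^{-k}\Big(2+C\sum_{k'\leq k}2^{k'(1-b/2)}\Big)\leq C2^{-kb/2},$$
that is, $R^1_t=O(t^{-b})$. \qed

\subsection{Proof of Theorem \ref{th3}}
We use the network of Section \ref{arch2}. Fix $P\in\mathcal P$ and $\bx$. During a phase with parameter $\epsilon$, put
$$D=r(\bx)-r^1(\bx),\qquad\Delta=r^2(\bx)-r^1(\bx),\qquad\eta=\Delta-\epsilon D.$$
Thus $\eta/\epsilon$ is the error of the estimate $r^1+(r^2-r^1)/\epsilon$, which neither processor holds until the last phase. We first study one round.

\begin{lem}\label{round}
There is a numerical constant $C_0\geq2$ with the following property. Consider a round with parameters $\gamma\leq1/2$, $\epsilon\in(0,1]$ and $\rho$, and let $p=\mu(B(\bx,\rho))$. If $\eta$ and $\eta'$ are the values before and after the round, then
$$\E\big[\eta'^2\,\big|\,\text{\rm past}\big]\leq\Big(1-\frac{\gamma p}2\Big)\eta^2+\frac{\gamma p}2\,C_0\big(\epsilon^2\rho^{2\beta}+\gamma(1+D^2)\big).$$
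\end{lem}
\begin{proof}[Proof of Lemma \ref{round}]
All expectations are conditional on the past. Let $(\bX_\pm,Y_\pm)$ be the two observations used, and put
$$\gamma_\pm=\gamma(1\pm\epsilon),\qquad I_\pm=\mathbf 1_{[\|\bX_\pm-\bx\|\leq\rho]},\qquad U_\pm=Y_\pm-r(\bx).$$
The first step turns $\Delta$ into $\Delta_1=\Delta+\gamma_+I_+(U_++D-\Delta)$. The other three operations turn $\Delta_1$ into $\Delta_1-\gamma_-I_-(U_-+D+\Delta_1)$. Since $\gamma_+(1-\epsilon)=\gamma_-(1+\epsilon)=\gamma(1-\epsilon^2)$, this reads
$$\eta'=\Pi\eta+N,\qquad\Pi=(1-\gamma_+I_+)(1-\gamma_-I_-),\qquad N=(1-\gamma_-I_-)N_+-N_-,$$
where $N_\pm=I_\pm\big(\gamma_\pm U_\pm+\gamma(1-\epsilon^2)D\big)$. Let $\Gamma=4+|D|$. Then $|N_\pm|\leq\gamma\Gamma I_\pm$, so that
$$\E\Pi^2\leq1-\gamma p\qquad\text{and}\qquad\E N^2\leq4p\gamma^2\Gamma^2.$$
The terms containing $D$ cancel in the mean of $N_+-N_-$, which leaves
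$$\big|\E(N_+-N_-)\big|=2\gamma\epsilon\,\big|\E I_+U_+\big|\leq2\gamma p\,\epsilon\rho^\beta.$$
In the product $\Pi N$, the factors of $N_+$ and of $-N_-$ both lie in $[1-3\gamma,1]$. Hence $|\E\Pi N|\leq\gamma p(2\epsilon\rho^\beta+6\gamma\Gamma)$, and
$$2|\eta|\,|\E\Pi N|\leq\frac{\gamma p}2\eta^2+2\gamma p\big(2\epsilon\rho^\beta+6\gamma\Gamma\big)^2.$$
It remains to expand $(\Pi\eta+N)^2$, and to use $\gamma^2\leq\gamma$ and $\Gamma^2\leq17(1+D^2)$.
\end{proof}

Let $v=\E(\eta/\epsilon)^2$, evaluated between rounds. The operation between two phases multiplies both $\Delta$ and $\epsilon$ by $2^\beta$, so it leaves $v$ unchanged. At the start of an epoch, $\Delta=0$ and $v=\E D^2$. At its end, $\epsilon_J=1$, and $v$ is the mean squared error of the estimate that processor 1 copies.
\medskip

The estimates need no longer lie in $[-1,1]$, so we begin with a crude pointwise bound. Put $K=2C_0+1$, and suppose that $\E D^2\leq K$ in some epoch. This is true in the first one, where $|D|\leq2$. Since $C_0\gamma/\epsilon_j^2=\rho_j^{2\beta}/2$, Lemma \ref{round} shows that a round of phase $j$ turns $v$ into
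\begin{equation}\label{contract}
v'\leq\Big(1-\frac{\gamma p_j}2\Big)v+\frac{\gamma p_j}2K\rho_j^{2\beta},\qquad\text{where }p_j=\mu\big(B(\bx,\rho_j)\big).
\end{equation}
As $\rho_j\leq1$, we have $v\leq K$ throughout the epoch. By induction, $\E D^2\leq K$ and (\ref{contract}) hold in every epoch.
\medskip

Now fix epoch $J$. Let $\pi_j(\bx)=\exp(-n_j\gamma p_j/2)$, $\rho_{-1}=2$, and
$$V_j(\bx)=K\rho_j^{2\beta}+K\sum_{\ell=0}^j\pi_\ell(\bx)\rho_{\ell-1}^{2\beta},\qquad-1\leq j\leq J.$$
Initially $v\leq V_{-1}$. If $v\leq V_{j-1}$ at the start of phase $j$, then by (\ref{contract}) this bound persists during the phase, and at its end $v\leq\pi_jV_{j-1}+K\rho_j^{2\beta}\leq V_j$. By Lemma \ref{tech} and the choice of $n_\ell$,
$$\rho_{\ell-1}^{2\beta}\int\pi_\ell\,\dd\mu\leq\frac{C\rho_\ell^{2\beta-d}}{n_\ell h^{2\beta}}\leq C\delta_\ell h^{2\beta}.$$
Since $\sum_\ell\delta_\ell\leq2$ and $h\leq\rho_j$, we obtain
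\begin{equation}\label{Vj}
\int V_j\,\dd\mu\leq C\rho_j^{2\beta},\qquad-1\leq j\leq J.
\end{equation}

Taking the last index in (\ref{Vj}) for the preceding epoch, or using $|D|\leq2$ if $J=1$, we see that processor 1 has risk $\int\E D^2\,\dd\mu\leq Ch^{2\beta}$ during epoch $J$. As for processor 2, before and after each round of phase $j$,
$$\int\E\Delta^2\,\dd\mu\leq2\epsilon_j^2\int V_{j-1}\,\dd\mu+2\int\E D^2\,\dd\mu\leq Ch^{2\beta}.$$
Inside a round, a reflection preserves $|r^2-r^1|$, and a step increases it by at most $2\gamma(2+|D|)$. Both processors therefore have risk at most $Ch^{2\beta}$ at every instant of epoch $J$.
\medskip

It remains to compare $h$ with $t$. Epoch $J$ lasts at most
$$C\sum_{j=0}^Jn_j\leq C(J+1)+Ch^{-4\beta}\sum_{j=0}^J\frac{2^{j(d-2\beta)}}{\delta_j}$$
instants. This is at most $Ch^{-2\beta-d}$, $CJ^2h^{-4\beta}$ or $Ch^{-4\beta}$, according as $d>2\beta$, $d=2\beta$ or $d<2\beta$. These bounds grow geometrically in $J$, so they also hold, with another constant, for any time $t$ in epoch $J$. Moreover $t\geq2^{4\beta(J-1)}$, because of phase $0$ of the preceding epoch, and so $J\leq C\ln t$ for $t\geq2$. Thus $h^{2\beta}$ is at most $Ct^{-\kappa}$, $Ct^{-1/2}\ln t$ or $Ct^{-1/2}$ respectively. Since $\kappa=1/2$ when $d=2\beta$, the theorem is proved. \qed

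\begin{lem}[A technical lemma]\label{tech}
For every probability measure $\mu$ on $[0,1]^d$, all $\rho\in(0,1]$ and all $y>0$,
$$\int\frac{\mu(\dd\bx)}{\mu(B(\bx,\rho))}\leq\Big(\frac2\rho\Big)^d\qquad\text{and}\qquad\int e^{-y\mu(B(\bx,\rho))}\mu(\dd\bx)\leq\frac1y\Big(\frac2\rho\Big)^d.$$
\end{lem}
\begin{proof}[Proof of Lemma \ref{tech}]
This is the standard covering argument \citep[Chapter 5]{GyKoKr02}. Partition $[0,1]^d$ into $\lceil1/\rho\rceil^d\leq(2/\rho)^d$ cubes of side at most $\rho$. If $\bx$ lies in the cube $Q$, then $Q\subset B(\bx,\rho)$, so each cube contributes at most $1$ to the first integral. The second bound follows from $e^{-u}\leq1/u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2013)]{BaMo13}
F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

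\bibitem[Biau et~al.(2016)]{BiBlCa16}
G.~Biau, K.~Bleakley, and B.~Cadre. The statistical performance of collaborative inference. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Biau and Zenine(2014)]{BiZe14}
G.~Biau and R.~Zenine. Online asynchronous distributed regression. arXiv:1407.4373, 2014.

\bibitem[Ge et~al.(2019)]{GeKaKiNe19}
R.~Ge, S.M. Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Gy\"orfi et~al.(2002)]{GyKoKr02}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, New York, 2002.

\bibitem[Hammersley and Morton(1956)]{HaMo56}
J.M. Hammersley and K.W. Morton. A new Monte Carlo technique: Antithetic variates. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 52:449--475, 1956.

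\bibitem[Johnson and Zhang(2013)]{JoZh13}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem[Kornowski and Shamir(2026)]{KoSh26}
G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem[Meterez et~al.(2026)]{Me26}
A.~Meterez, P.A. Nair, D.~Morwani, C.~Pehlevan, and S.~Kakade. Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702, 2026.

\bibitem[Mokkadem et~al.(2009)]{MoPeSl09}
A.~Mokkadem, M.~Pelletier, and Y.~Slaoui. Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function. \emph{ALEA}, 6:63--114, 2009.

\bibitem[Polyak and Juditsky(1992)]{PoJu92}
B.T. Polyak and A.B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30:838--855, 1992.

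\bibitem[R\'ev\'esz(1973)]{Re73}
P.~R\'ev\'esz. Robbins-Monro procedure in a Hilbert space and its application in the theory of learning processes I. \emph{Studia Scientiarum Mathematicarum Hungarica}, 8:391--398, 1973.

\bibitem[Richards and Rebeschini(2019)]{RiRe19}
D.~Richards and P.~Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Ruppert(1988)]{Ru88}
D.~Ruppert. \emph{Efficient estimations from a slowly convergent Robbins-Monro process}. Technical report, Cornell University, 1988.

\bibitem[Stone(1982)]{St82}
C.J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Tsitsiklis et~al.(1986)]{TsBeAt86}
J.N. Tsitsiklis, D.P. Bertsekas, and M.~Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. \emph{IEEE Transactions on Automatic Control}, 31:803--812, 1986.

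\bibitem[Xiao and Boyd(2004)]{XiBo04}
L.~Xiao and S.~Boyd. Fast linear iterations for distributed averaging. \emph{Systems \& Control Letters}, 53:65--78, 2004.

\end{thebibliography}
\end{document}
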